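# The Price of Estimating P-value Weights from a Prior Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal p-value weights depend on effect sizes, which are usually estimated from a prior study. We determine how much power this must cost. We consider $J$ independent one-sided Gaussian tests at a fixed error level $\alpha$. The prior and current studies have sizes $N_0$ and $N$ and share the same standardized effects. We compare the expected number of discoveries of the oracle weights with that of a weighting rule, counting the latter as at least $\alpha$. Over all effect vectors, the minimax ratio equals

$$J^{\kappa},\qquad \kappa=\frac{1}{1+2(1+N_0/N)^{1/2}},$$

up to logarithmic factors. The lower bound holds for every procedure that controls the expected number of false rejections, even one that pools the two studies. Weights inversely proportional to the rank in the prior study attain it. The Bayes weights of Dobriban, Fortney, Kim and Owen have a strictly larger exponent for every fixed sample size ratio and positive dispersion. The minimax ratio tends to one if and only if $N_0/N\gg\log^2J$.

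## 1 Introduction

A genetic association study with a small sample can often draw on an earlier study of a related trait. The earlier z-scores suggest which variants deserve a lenient threshold. An investigator would like to know how much of the power of perfect prior knowledge these z-scores can deliver.

Weighted Bonferroni testing is the standard way to use them. With $J$ tests and $q=\alpha/J$, it rejects hypothesis $i$ when $P_i\le qw_i$, for weights that sum to $J$. If the effect sizes are known, the best choice is given by the Spjøtvoll weights. Dobriban et al. (2015) replace the known effects by Gaussian priors and compute the resulting Bayes weights. In their application, the two studies share their standardized effects, and the Gaussian priors arise by updating a flat prior with the earlier z-scores.

We keep this two-study model but treat the effects as fixed and arbitrary. We ask how close any rule can come to the oracle that knows them.

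The answer is a factor $J^\kappa$, up to logarithms. The exponent falls slowly with the size of the prior study. It is $1/3$ in the limit of no prior data, $1/5$ when $N_0=3N$, and $1/7$ when $N_0=8N$. A sparse example gives the lower bound.

Our main work is to show that no other effect vector is worse. Many weak effects can crowd stronger ones out of the top of the prior ranking, while yielding few discoveries themselves. We bound this crowding by a differential inequality.

The rule that attains the bound has no tuning parameter. For each fixed $N_0/N$ and positive dispersion, we construct effects on which it makes polynomially many discoveries, while the expected number of true discoveries of the Bayes weights tends to zero. Conversely, when no effect points in the null direction, the Bayes weights cannot beat it by more than a logarithmic factor.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 discusses their use in association studies and their limits. The proofs are in Section 5.

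## 2 Related Work

The optimal weights for known effects go back to Spjøtvoll (1972). Their Gaussian form is due to Rubin et al. (2006) and Wasserman and Roeder (2006). Both papers estimate the weights by sample splitting and assess them by simulation. Wasserman and Roeder point out that oracle power is unattainable, and they bound the effect of misspecification in models with two effect sizes. Dobriban (2016) adds convex constraints, but sets aside the optimality of the plug-in weights.

Westfall et al. (1998) and Dobriban et al. (2015) optimize average power under a specified prior. Durand (2019) obtains asymptotically optimal data-driven weights for grouped hypotheses under false discovery rate control. His oracle knows distributions within groups, whereas ours knows every effect. Skol et al. (2006) show the benefit of pooling two stages. Gui et al. (2026) choose the size of a pilot sample adaptively and compete with the best fixed split. We know of no earlier minimax rate against the Spjøtvoll oracle.

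Weights based on screening ranks appear in Ionita-Laza et al. (2007) and Hasan (2017). Dividing an error budget harmonically is a familiar device, so our contribution concerning that rule is its analysis. Our sparse examples use the calibration of Donoho and Jin (2004). Lemma 8 uses the idea behind Tweedie's formula (Efron, 2011): the slope of a log marginal density reveals the underlying effect.

## 3 Theoretical results

### 3.1 Background

We reverse the sign convention of Dobriban et al. (2015), so that alternatives are positive. For $\theta\in\mathbb R^J$ we observe mutually independent statistics

$$T_i\sim\mathcal N(\theta_i,1),\qquad Z_i\sim\mathcal N(r\theta_i,1),\qquad r=(N_0/N)^{1/2}>0,$$

from the current and prior studies. We test $H_i:\theta_i\le0$ using $P_i=\bar\Phi(T_i)$, where $\bar\Phi=1-\Phi$. Throughout, $\alpha\in(0,1)$ is fixed, $J\ge3$, and

$$L=\log J,\qquad h=\sum_{i=1}^J\frac1i,\qquad k=(1+r^2)^{1/2},\qquad \kappa=\frac1{2k+1}.$$

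A test of level $x$ has power $f_a(x)=\bar\Phi\{\bar\Phi^{-1}(x)-a\}$ at effect $a$. This function increases in both arguments and vanishes at $x=0$. For $a\ge0$ it is concave in $x$.

A *weighting rule* $w$ maps $Z$ to nonnegative weights with sum $J$. Its expected number of false rejections is at most $\alpha$. The expected numbers of discoveries of the rule and of the oracle are

$$D(w,\theta)=E\sum_i f_{\theta_i}\{qw_i(Z)\},\qquad D^*(\theta)=\max_{x_i\ge0,\ \sum x_i=\alpha}\ \sum_i f_{\theta_i}(x_i).$$

We study the worst-case and minimax ratios

$$\rho(w)=\sup_{\theta\in\mathbb R^J}\frac{D^*(\theta)}{\max\{\alpha,D(w,\theta)\}},\qquad \rho^*=\inf_w\rho(w).$$

The floor $\alpha$ is the expected number of rejections when $\theta=0$. It plays no role when all $\theta_i\ge0$, because then $D(w,\theta)\ge\alpha$. All our examples are of this kind.

### 3.2 Every valid procedure loses a power of $J$

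The lower bound applies to procedures that use $(Z,T)$ in any way.

**Theorem 1 (Lower bound).** There is $J_0(\alpha)$ such that the following holds for all $J\ge J_0(\alpha)$ and $r>0$. Suppose a procedure makes at most $\alpha$ false rejections in expectation at every $\theta\in[0,\infty)^J$. Then there are $b>0$ and $\theta\in\{0,b\}^J$ at which it makes at most $\alpha/L$ true discoveries in expectation, while

$$D^*(\theta)\ge\alpha\,(J/L^3)^{\kappa}.$$

The proof also gives a finite-sample bound, equation (2) below. For example, take $J=10^6$, $\alpha=0.05$ and $N_0=N$. Place $1000$ effects of size $1$ at random and set the rest to zero. The oracle expects about $1.9$ true discoveries. No valid procedure expects more than $0.05$.

### 3.3 Rank weights attain the bound

Let $R_i$ be the rank of $Z_i$, with rank $1$ for the largest. Define the *rank weights*

$$w_i^{\mathrm{rank}}=\frac{J}{hR_i}.\tag{1}$$

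**Theorem 2 (Upper bound).** There is an absolute constant $C$ such that, for all $J\ge3$ and $r>0$,

$$\rho(w^{\mathrm{rank}})\le C\alpha^{-1}L^4J^{\kappa}.$$

Theorem 2 assumes neither sparsity nor a bound on the effects. In the example of Theorem 1, a weighting rule has $D\le\alpha+\alpha/L$. The two theorems therefore give our main result.

**Corollary 3 (Minimax ratio).** For $J\ge J_0(\alpha)$ and all $r>0$,

$$\frac{(J/L^3)^\kappa}{1+1/L}\le\rho^*\le C\alpha^{-1}L^4J^\kappa.$$

In particular, $\rho^*=J^{\kappa+o(1)}$, uniformly in $r$.

The rank weights also do well away from the worst case. Call a rule *symmetric* if permuting $Z$ permutes its weights in the same way. Bayes, plug-in, exponential and filtering weights are all symmetric.

**Proposition 4 (Comparison at each effect vector).** For every symmetric rule $w$ and every $\theta\in[0,\infty)^J$,

$$D(w,\theta)\le2h\,D(w^{\mathrm{rank}},\theta).$$

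This holds even if the tuning parameters of $w$ are chosen with knowledge of $\theta$.

### 3.4 Bayes weights have a larger exponent

Algorithm 1 of Dobriban et al. (2015) takes a dispersion $\phi>0$. It maximizes average power under the priors $\theta_i\sim\mathcal N(Z_i/r,\ \phi/r^2)$. Call this rule $w^\phi$.

**Theorem 5 (Loss of the Bayes weights).** Fix $r>0$ and $\phi>0$. There are $\kappa_B=\kappa_B(r,\phi)>\kappa$ and nonnegative effect vectors such that, as $J\to\infty$:

1. the expected number of true discoveries of $w^\phi$ tends to zero;
2. $D^*(\theta)\ge J^{\kappa_B-o(1)}$ and $D(w^{\mathrm{rank}},\theta)\ge J^{\kappa_B-\kappa-o(1)}$.

Hence $\rho(w^\phi)\ge J^{\kappa_B-o(1)}$. If $r\ge8$, one can take $\kappa_B\ge(1-\tfrac54r^{-1/3})/r$ for every $\phi$.

For large $r$ we have $\kappa\sim1/(2r)$, so the Bayes exponent is asymptotically at least twice the optimal one. To reach the same small exponent, the Bayes weights need a prior study at least $4-o(1)$ times as large. This is consistent with their optimality on average under their own prior.

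### 3.5 Oracle power requires a very large prior study

**Theorem 6 (Size of the prior study).** Let $J\to\infty$, with $N_0/N$ depending on $J$. Then $\rho^*$ stays bounded if and only if $N\log^2J/N_0$ stays bounded. Further, $\rho^*\to1$ if and only if $N\log^2J/N_0\to0$. In both cases it is enough to substitute $Z/r$ for $\theta$ in the oracle problem.

By comparison, $Z/r$ estimates all effects with uniformly vanishing error as soon as $N_0/N\gg\log J$. Uniformly consistent estimates are thus not enough for oracle power.

## 4 Application to Genome-Wide Association Studies

### 4.1 The method

Sort the variants by their prior z-scores in the tested direction. Declare the variant of rank $j$ significant if its current p-value is at most $\alpha/(hj)$. Error control requires only that the current null p-values be valid given the prior data.

### 4.2 Practical remarks

The proof of Theorem 2 allows some departures from the model.

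1. The current statistics may be arbitrarily dependent on each other.
2. The prior statistics may form independent linkage blocks of size at most $K$. This costs a factor $K$. Unknown signs can then be handled with $2J$ one-sided tests.
3. The rank weights may be averaged with any other weights, such as uniform or Bayes weights. This costs a factor $2$.

Our power results assume equal standardized effects and a common sample size ratio. At realistic $J$ the factor $L^4$ exceeds $J^\kappa$, so Theorem 2 identifies a rate and gives no useful numerical guarantee. We have not determined the exact logarithmic factor, or the limit of $\rho^*$ when $N_0/N$ is proportional to $\log^2J$.

## 5 Proofs

### 5.1 Proof of Theorem 1 - Lower bound

Fix $b>0$ and $1\le n\le J$. For a set $S$, let $\mathrm{pr}_S$ be the law with effects $b$ on $S$ and $0$ elsewhere. Average over the sets $S$ of size $n-1$ that omit $i$. Let $x_i$ be the average of $\mathrm{pr}_S(\text{reject }H_i)$, and let $y_i$ be the average of $\mathrm{pr}_{S\cup\{i\}}(\text{reject }H_i)$.

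Averaging the error constraint over all sets of size $n-1$ gives

$$\frac{J-n+1}{J}\sum_i x_i\le\alpha.$$

Under both mixtures, $(Z_i,T_i)$ is independent of the other data. The mixtures differ only in the mean of this pair, by a vector of length $kb$. The Neyman–Pearson lemma gives $y_i\le f_{kb}(x_i)$. By concavity, for a uniformly random set of $n$ effects, the expected number of true discoveries is

$$\frac nJ\sum_i y_i\le n\,f_{kb}\Big(\frac{\alpha}{J-n+1}\Big).\tag{2}$$

Some fixed set of size $n$ satisfies the same bound.

The oracle can give level $\alpha/n$ to each nonzero effect. Put $t=\bar\Phi^{-1}(\alpha/n)$. Bounding the likelihood ratio on $[t,\infty)$ gives

$$D^*(\theta)\ge n\bar\Phi(t-b)\ge\alpha\exp(bt-b^2/2).\tag{3}$$

Now choose

$$\zeta=\bar\Phi^{-1}(2\alpha/J),\qquad s=1-k\kappa,\qquad b=\kappa\zeta,\qquad n=\Big\lfloor\frac{\alpha}{L\bar\Phi(s\zeta)}\Big\rfloor.$$

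Here $1/2<s<2/3$, so the following estimates are uniform in $r$. We have $n=J^{s^2+o(1)}$, and hence $1\le n\le J/2$ for large $J$. Thus (2) is at most $n\bar\Phi(\zeta-kb)=n\bar\Phi(s\zeta)\le\alpha/L$.

Mills' ratio gives $\zeta^2/2=L-\frac12\log L+O(1)$. Since $\bar\Phi(t)\sim L\bar\Phi(s\zeta)$, it also gives $s\zeta-t\sim\log L/(s\zeta)$. Using $s-\kappa/2=1/2$, we find

$$bt-\frac{b^2}2\ge\kappa\Big[\frac{\zeta^2}2-\{2+o(1)\}\log L\Big]\ge\kappa(L-3\log L)$$

for large $J$. The theorem follows from (3). ∎

### 5.2 Proof of Theorem 2 - Upper bound

#### 5.2.1 Reduction to a geometric inequality

Order the effects so that $\theta_1\ge\dots\ge\theta_J$. Put $a_i=(\theta_i)_+$ and $\beta_i=2\log i$. For $z\in\mathbb R$ and $b\ge0$, define nonnegative functions $t$ and $d$ by

$$t(z)^2=\max\Big[0,\ \max_i\{\beta_i-(z-ra_i)_+^2\}\Big],$$

$$d(b)^2=\min_z\big[(z-rb)_+^2+\{t(z)-b\}_+^2\big].$$

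Informally, $t(z)$ is the threshold that the rank weights assign to prior score $z$. Then $d(b)$ is the distance from an effect $b$ to the rejection region. Set

$$A=\max\Big[0,\ \max_i\{\beta_i-d(a_i)^2\}\Big].$$

**Lemma 7 (Geometric inequality).** For every $i$,

$$\beta_i-(\beta_i^{1/2}-a_i)_+^2\le A+2\kappa L.$$

We first deduce the theorem from this lemma.

*The oracle.* Hölder's inequality for the likelihood ratio gives $f_a(x)\le x^{1-1/p}\exp\{a^2(p-1)/2\}$ for $p>1$. When $0<a_i<\beta_i^{1/2}$, take $p=\beta_i^{1/2}/a_i$ to obtain

$$f_{a_i}(1/i)\le\exp\{-(\beta_i^{1/2}-a_i)_+^2/2\}.$$

In the other cases this bound is immediate. Lemma 7 now gives $i f_{a_i}(1/i)\le e^{A/2}J^\kappa$. By monotonicity and concavity, $f_{\theta_i}(x)\le(1+ix)f_{a_i}(1/i)$. Summing over $i$,

$$D^*(\theta)\le(h+1)\,e^{A/2}J^\kappa.\tag{4}$$

*The rank weights.* If $A=0$, then (4) proves the theorem. Otherwise let $i$ attain the maximum defining $A$. Since $d(0)^2\ge\beta_j$ whenever $a_j=0$, we have $\theta_i>0$. Let $z$ attain $d(\theta_i)$, and write

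$$t=t(z),\qquad u_1=(z-r\theta_i)_+,\qquad u_2=(t-\theta_i)_+.$$

Then $u_1^2+u_2^2=\beta_i-A\le2L$. The expected number of prior scores above $z$ is

$$M=\sum_j\bar\Phi(z-r\theta_j)\le\sum_j e^{-(z-ra_j)_+^2/2}\le he^{t^2/2}.$$

Fix $l\le i$. We have $Z_l\ge z$ with probability at least $\bar\Phi(u_1)$. Independently, by Markov's inequality, at most $2M$ other scores exceed $z$ with probability at least $1/2$. On both events, $R_l\le1+2M\le3he^{t^2/2}$.

The level of test $l$ is then at least $c_0\bar\Phi(t)$, where $c_0=\alpha/(3h^2)$. By concavity its power is at least $c_0\bar\Phi(u_2)$. For $u\ge0$ we have $\bar\Phi(u)\ge e^{-u^2/2}/\{(2\pi)^{1/2}(1+u)\}$. Therefore

$$D(w^{\mathrm{rank}},\theta)\ge\frac{ic_0}{2}\bar\Phi(u_1)\bar\Phi(u_2)\ge\frac{\alpha\,e^{A/2}}{12\pi h^2\{1+(2L)^{1/2}\}^2}.\tag{5}$$

Since $h\le2L$, equations (4) and (5) prove the theorem.

For the remarks in Section 4.2, note that only the marginal laws of the $T_i$ were used. With blocks, count the scores outside the block of $l$, and replace $1+2M$ by $K+2M$. With averaged weights, halve $c_0$.

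#### 5.2.2 The slope of the distance function

It remains to prove Lemma 7. Divide all lengths by $(2L)^{1/2}$, and divide $\beta_i$ and $A$ by $2L$. Now $\beta_i\le1$, and the required bound is $A+\kappa$. The only property of $A$ that we use is

$$\beta_j\le A+d(a_j)^2\quad\text{for all }j.\tag{6}$$

The case $A\ge1$ is trivial, and $A=0$ follows by a limit. So assume $0<A<1$. For $b>0$ define

$$s(b)=\{A+d(b)^2\}^{1/2},\qquad c(b)=s(b)-b,\qquad \Omega(b)=s(b)^2-c(b)_+^2.$$

The map $\beta\mapsto\beta-(\beta^{1/2}-b)_+^2$ is nondecreasing, and the lemma is trivial when $a_i=0$. By (6), it suffices to prove

$$\Omega(b)\le A+\kappa\quad\text{for all }b>0.\tag{7}$$

When $c\ge0$, we have $\Omega=b(2c+b)$ and $\Omega-A=d^2-c^2$.

The closed set $\mathcal R=\{(z,y):y\ge t(z)\}$ is preserved by increasing either coordinate, and $d(b)$ is its distance from $(rb,b)$. Hence $d$ is nonincreasing and Lipschitz. Since $t\le1$, we also have $d(b)\le(1-b)_+$.

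**Lemma 8 (Slope).** Suppose $d$ is differentiable at $b>0$, with $c\ge0$ and $\Omega>A$ there. Then $m=-d'(b)$ satisfies

$$m^2\ge k^2-r^2(A/\Omega)^2.$$

*Proof.* The assumptions give $d>c\ge0$. Write a nearest point of $\mathcal R$ as $(z,y)=(rb+p_1,\ b+p_2)$, with $p_1,p_2\ge0$. The distance from $(rb',b')$ to this point bounds $d(b')$ from above, with equality at $b'=b$. Therefore

$$m=\frac{rp_1+p_2}{d},\qquad m^2=k^2-\frac{(rp_2-p_1)^2}{d^2}.\tag{8}$$

We claim that $p_2>0$. Otherwise $p_1=d>0$, and minimality and continuity force $t(z)=b>0$. Then $t$ is Lipschitz near $z$. The point $(z-\varepsilon,t(z-\varepsilon))$ has squared distance $(p_1-\varepsilon)^2+O(\varepsilon^2)<d^2$, a contradiction. Hence $p_2>0$ and $y=t(z)$.

Call $j$ active if $\beta_j-(z-ra_j)_+^2=y^2$. Let $a$ be the largest $a_j$ with $j$ active. The right derivative of $t^2$ at $z$ is $-2(z-ra)_+$. The left derivative is at least $-2z$, because all $a_j\ge0$.

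The point $z$ minimizes $(z'-rb)^2+\{t(z')-b\}^2$ over $z'$. The two one-sided conditions give

$$p_2(z-ra)\le p_1y\le p_2z.$$

Substituting for $z$ and $y$ yields $0\le rp_2-p_1\le rp_2a/b$. Since $p_1\ge0$, we may replace $a$ by $a'=\min(a,b)$ in this bound.

Apply (6) to an active index with $a_j=a$, and bound $d(a)$ by using the point $z$. This gives $y^2-(y-a)_+^2\le A$. As $a'\le\min(a,y)$,

$$A\ge a'(2y-a')\ge a'(2p_2+b).$$

Using $p_2\le d$ and $c\le d$, we conclude that

$$0\le\frac{rp_2-p_1}{d}\le\frac{rA}{bd}\cdot\frac{p_2}{2p_2+b}\le\frac{rA}{b(2d+b)}\le\frac{rA}{\Omega}.$$

Insert this in (8). ∎

#### 5.2.3 A monotone quantity

When $\Omega>A$ and $0<b\le\Omega^{1/2}$, the other variables are functions of $(b,\Omega)$:

$$s=\frac{\Omega+b^2}{2b},\qquad c=\frac{\Omega-b^2}{2b},\qquad d=(c^2+\Omega-A)^{1/2}.$$

On this domain define

$$Y(b,\Omega)=\frac{cs}{d}-k\Big(1-\frac{A^2}{\Omega^2}\Big)b.$$

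Then $Y\le s$. For fixed $\Omega$, both $s$ and $c/d$ are nonnegative and decrease in $b$. So $Y$ decreases in $b$.

**Lemma 9 (Monotonicity).** Under the assumptions of Lemma 8, suppose also that $\Omega'(b)>0$. Then $Y\{b,\Omega(b)\}>0$, and

$$\frac{\mathrm d}{\mathrm db}\Big[(2k+1)\Omega(b)+Y\{b,\Omega(b)\}^2\Big]\le0.$$

*Proof.* Put

$$\tau=s/d,\qquad \xi=A/\Omega,\qquad \omega=(1-\xi^2)^{1/2},\qquad n=k\omega^2,\qquad \delta=m-n.$$

Lemma 8 gives $m\ge1$ and

$$\delta(m+n)=m^2-n^2\ge\xi^2(1+k^2\omega^2).\tag{9}$$

In particular, $0\le\delta\le m$. Let $Q=c\tau-mb$. Differentiating along the curve gives

$$s'=-\frac m\tau,\qquad \tau'=\frac{m(\tau^2-1)}s,\qquad \Omega'=\frac{2Q}\tau,\qquad n'=\frac{2k\xi^2\Omega'}{\Omega}.$$

Thus $Q>0$, and $Y=c\tau-nb=Q+\delta b>0$. With $B=-\tau Y'$, we must show

$$YB\ge(2k+1)Q.\tag{10}$$

After the derivatives are substituted, both sides are homogeneous of degree one in $(b,c,d,s)$. We may therefore set $s=1$. Then $c=1-b$ and $\Omega=b(1+c)$. With $u=c/d$, we have

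$$c\le u\le1,\qquad Q=u-mb,\qquad b\le mb<u,$$

and

$$B=B_0+\frac{4k\xi^2Q}{1+c},\qquad B_0=\tau^2+\tau(m+n)-mu(\tau^2-1).$$

*Step 1: a bound on $B_0$.* Since $1\le\tau\le1/c$ and $mb\le1$,

$$(m-1)(\tau-1)\le\frac{(m-1)b}{1-b}\le mb\le1.$$

Using $u\le1$, and then $\delta-1\le\delta(m-1)/m$, we get

$$\begin{aligned}B_0&\ge1+m+n+(\tau-1)\{2-\delta-(m-1)(\tau-1)\}\\&\ge1+m+n-(\tau-1)(\delta-1)\\&\ge1+m+n-\delta b.\end{aligned}$$

Now $1+m+n=2k+1-2k\xi^2+\delta$ and $Y=Q+\delta b$. It follows that

$$YB-(2k+1)Q\ \ge\ \delta\{Q+b(m+n+1-Y)\}-\frac{2k\xi^2Q\,(1+c-2Y)}{1+c}.\tag{11}$$

*Step 2: the last term of (11).* Write $u=1-\lambda b$, with $\lambda\in[0,1]$. The identity $c-\lambda u=(1-\lambda)(u-b)$ shows that $d=c/u\ge\lambda$. Hence

$$\omega^2\ge1-\xi=\frac{d^2(1-u^2)}{b(1+c)}\ge\lambda d^2\ge\lambda^3.$$

So $\omega\ge\lambda^2\ge2\lambda-1$, and

$$1+c-2Y=b(2\lambda-1+2n)\le b(\omega+2k\omega^2).\tag{12}$$

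*Step 3: the first term on the right of (11).* Put $y=mb\in(0,1)$. We have $Y\le1$, $b(m+n)\le2y$ and $Q\le1-y$. By (9), this term is at least

$$\delta(m+n)\,Qb\,\Big\{\frac1{b(m+n)}+\frac1Q\Big\}\ge\xi^2(1+k^2\omega^2)\,Qb\,\Big(\frac1{2y}+\frac1{1-y}\Big).$$

Also $1+c\ge2-y$, and

$$(2-y)\Big(\frac1{2y}+\frac1{1-y}\Big)=\frac12+\frac1{y(1-y)}\ge\frac92.$$

Combining these bounds with (11) and (12),

$$YB-(2k+1)Q\ge\frac{\xi^2Qb}{1+c}\Big\{\frac92(1+k^2\omega^2)-2k\omega-4k^2\omega^2\Big\}.$$

The expression in braces equals $\{(k\omega-2)^2+5\}/2>0$. This proves (10). ∎

#### 5.2.4 Completing the proof of Lemma 7

Suppose that $\Omega(b^*)>A+\kappa$. The function $c$ is strictly decreasing and is positive near zero. Beyond its root, $\Omega=s^2$ is nonincreasing. We may therefore assume that $c\ge0$ on $(0,b^*]$. On this interval $\Omega\ge b^2$, and $\Omega(b)\to0$ as $b\to0$.

On the same interval, $\Omega\ge A$ implies $s\le1$. Indeed, suppose $s>1$. Then $1-A<d^2\le(1-b)_+^2$, so $2bd+b^2\le2b-b^2<A$. This says that $b+d<s$. Hence $c>d$ and $\Omega<A$.

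Let $\hat\Omega(b)=\max_{0<b'\le b}\Omega(b')$. Let $b_1\in(0,b^*)$ be the last point at which $\hat\Omega=A$. On $(b_1,b^*]$ define the locally Lipschitz function

$$U(b)=(2k+1)\{\hat\Omega(b)-A\}+\big[Y\{b,\hat\Omega(b)\}\big]_+^2.$$

At almost every $b$, one of two cases holds.

- If $\hat\Omega'=0$, then $U'\le0$, because $Y$ decreases in its first argument.
- If $\hat\Omega'>0$, then $\hat\Omega=\Omega$ and $\hat\Omega'=\Omega'$. Lemma 9 gives $U'\le0$.

So $U$ is nonincreasing. If $b'\le b$ attains $\hat\Omega(b)$, then

$$Y\{b,\hat\Omega(b)\}\le Y\{b',\Omega(b')\}\le s(b')\le1.$$

Consequently $\limsup_{b\downarrow b_1}U(b)\le1$, and

$$(2k+1)\{\Omega(b^*)-A\}\le U(b^*)\le1.$$

This contradicts the choice of $b^*$. We have proved (7), and with it Lemma 7 and Theorem 2. ∎

### 5.3 Proof of Proposition 4 - Comparison at each effect vector

By symmetry, neither expectation changes if the coordinates of $\theta$ are permuted uniformly at random. Condition on $Z$. Let $F_j(x)$ be the conditional power at level $x$ of the test with rank $j$. Each $F_j$ is increasing and concave, with $F_j(0)=0$.

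These functions satisfy $F_1\ge\dots\ge F_J$. To see this, pair the assignments of effects that differ by swapping two given positions. The likelihood is proportional to $\exp(r\sum_lZ_l\theta_l)$. Within each pair, it favours placing the larger effect at the larger score.

Let $S=\sum_jF_j(\alpha/j)$. The ordering gives $jF_j(\alpha/j)\le S$. For any levels $x_j$ with sum $\alpha$,

$$\sum_jF_j(x_j)\le\sum_j\Big(1+\frac{jx_j}\alpha\Big)F_j(\alpha/j)\le2S.$$

The rank weights achieve $\sum_jF_j\{\alpha/(hj)\}\ge S/h$. Take expectations. ∎

### 5.4 Proof of Theorem 5 - Loss of the Bayes weights

Put $\sigma=1/r$ and $\gamma^2=1+\phi\sigma^2$. Define the quadratic form

$$\Psi(z,t)=t^2-(t-\sigma z)^2/\gamma^2.$$

For $\lambda\ge1$, let $t_\lambda(z)$ be the larger root in $t$ of $\Psi(z,t)=2\log(\gamma\lambda)$. It increases in $\lambda$. It is Lipschitz in $z$, with constant at most $\sigma/(\gamma-1)$.

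We use the following result of Dobriban et al. (2015, Section 3.3). If $\sum_i\bar\Phi\{t_1(Z_i)\}\ge\alpha$, then $w^\phi$ rejects $H_i$ exactly when $T_i\ge t_\lambda(Z_i)$. Here $\lambda\ge1$ solves $\sum_i\bar\Phi\{t_\lambda(Z_i)\}=\alpha$.

The matrix of $\Psi$ has negative determinant and positive off-diagonal entries. Its largest eigenvalue $\Lambda$ is thus positive, with a unit eigenvector $v=(v_1,v_2)$ whose entries are positive.

**A family of examples.** Let $b>0$ and $0<s<1$. Suppose that the closed disc of radius $s$ about $(rb,b)$ lies in $\{\Psi<\Lambda\}$. We show that both conclusions hold with $\kappa_B=2bs-b^2$, provided this exceeds $\kappa$.

Take $\lfloor J^{s^2}\rfloor$ effects equal to $b(2L)^{1/2}$, and set the rest to zero. By (3), $D^*\ge J^{\kappa_B-o(1)}$. Theorem 2 then gives the claim about the rank weights.

By compactness, for some $\varepsilon\in(0,1)$ the disc of radius $s+\varepsilon$ lies in $\{\Psi<(1-\varepsilon)^2\Lambda\}$. Put $\ell=(1-\varepsilon)(2L)^{1/2}$, and define $\lambda_0$ by $2\log(\gamma\lambda_0)=\Lambda\ell^2$. For large $J$ we have $\lambda_0\ge1$. Since $\partial_t\Psi(v)=2\Lambda v_2>0$, we also have $t_{\lambda_0}(v_1\ell)=v_2\ell$.

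The number of nulls with $Z_i\in[v_1\ell,v_1\ell+1]$ is binomial with mean $J^{1-(1-\varepsilon)^2v_1^2+o(1)}$. By Chernoff's bound it exceeds half its mean, except with probability $o(1/J)$. On that event,

$$\sum_i\bar\Phi\{t_{\lambda_0}(Z_i)\}\ge J^{1-(1-\varepsilon)^2+o(1)}>\alpha.$$

So the quoted result applies with $\lambda\ge\lambda_0$, and every rejection satisfies $\Psi(Z_i,T_i)\ge\Lambda\ell^2$.

For a nonzero effect, this requires the noise in $(Z_i,T_i)$ to have length greater than $(s+\varepsilon)(2L)^{1/2}$. That has probability $J^{-(s+\varepsilon)^2}$. The expected number of true discoveries is therefore at most $J^{s^2-(s+\varepsilon)^2}+o(1)$, which tends to zero.

**An exponent above $\kappa$.** Take $b=\kappa$ and $s_0=1-k\kappa$, so that $2bs_0-b^2=\kappa$. The disc of radius $s_0$ about $(rb,b)$ lies in the unit disc. It meets the unit circle only at $(r,1)/k$.

On the unit disc, $\Psi\le\Lambda$ with equality only at $\pm v$. But $\nabla\Psi(r,1)=(0,2)$, so $(r,1)$ is not an eigenvector. Our disc therefore lies in the open set $\{\Psi<\Lambda\}$. Enlarging its radius slightly gives $\kappa_B>\kappa$.

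**Large $r$.** For $y\in\mathbb R^2$ with $|y|\le s$,

$$\Psi\{(rb,b)+y\}=b^2+2by_2+\Psi(y)\le b^2+2bs+\Lambda s^2.$$

For every $\phi$ we have $\Lambda\ge\Psi(1,1)/2\ge\sigma-\sigma^2/2$. If $r\ge8$, take $s=\sigma^{1/3}\le1/2$ and $b=s^2(1-s)/2$. Then

$$b^2+2bs\le\sigma(1-3s/4)<\sigma(1-s^2-s^3/2)\le\Lambda(1-s^2).$$

The disc condition holds, and $2bs-b^2\ge\sigma(1-5s/4)$. Use whichever of the two examples has the larger exponent. ∎

### 5.5 Proof of Theorem 6 - Size of the prior study

Corollary 3 gives $\log\rho^*\ge\kappa(L-3\log L)-1/L$. If $\rho^*$ is bounded, then so are $\kappa L$ and $L/r$. If $\rho^*\to1$, then $\kappa L\to0$ and $L/r\to0$. This proves necessity.

For sufficiency, put $\tau=2L^{1/2}$, $\varepsilon=\tau/r$ and

$$\Gamma=\exp\{\varepsilon(\tau+\varepsilon)\}=\exp(4L/r+4L/r^2).$$

The likelihood ratio of $\mathcal N(\varepsilon,1)$ to $\mathcal N(0,1)$ is at most $\Gamma$ on $(-\infty,\tau+\varepsilon]$. Hence $f_\varepsilon(p)\le\Gamma p+J^{-2}$ for all $p\in[0,1]$. Also $f_{a+\varepsilon}=f_\varepsilon\circ f_a$. So whenever $\|\theta-\theta'\|_\infty\le\varepsilon$, any levels $x_i$ satisfy

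$$\sum_if_{\theta'_i}(x_i)\le\Gamma\sum_if_{\theta_i}(x_i)+1/J.\tag{13}$$

Let $\hat\theta=Z/r$, and let $\hat w$ solve the oracle problem at $\hat\theta$. With probability at least $1-1/J$, we have $\|\hat\theta-\theta\|_\infty\le\varepsilon$. On that event, two applications of (13) give

$$D^*(\theta)\le\Gamma D^*(\hat\theta)+\frac1J\le\Gamma^2\sum_if_{\theta_i}(q\hat w_i)+\frac{\Gamma+1}J.$$

Taking expectations shows that $\rho(\hat w)\le\Gamma^2\{1+O(1/J)\}$. This bound stays bounded when $L/r$ does, and it tends to one when $L/r\to0$. Finally, $\rho^*\ge1$, as $\theta=0$ shows. ∎
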